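\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{assumption}{Assumption}
\newcommand{\Bz}{\mathcal{B}_0^t}
\newcommand{\Hull}{\mathcal{H}^t}
\newcommand{\Bo}{\widetilde{\mathcal{B}}_1^t}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\Var}{Var}

\title{The Computational Threshold of Few-Pixel Robustness Certification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Few-pixel robustness verifiers combine linear bound propagation with a search over the $\binom{v}{t}$ ways to perturb $t$ out of $v$ pixels. We determine when an expensive search is necessary, for Gaussian ReLU networks of any fixed depth. At width $v$, and up to logarithmic factors, such a network is robust to $v^{1/2}$ pixels. Linear bound propagation fails beyond $v^{1/4}$ pixels, with any covering design. We present a quadratic bound propagation that certifies $v^{7/16}$ pixels in polynomial time, and we prove that the exponent $7/16$ is optimal under the bipartite planted clique conjecture. Larger radii, up to the true one, are certified in time $\exp(\widetilde O(t^4/v^{7/4}))$, which matches an unconditional low-degree lower bound. An $\ell_0$-ball and its convex hull have the same threshold. In contrast, the enclosing $\ell_1$-like polytope, whose volume is nearly that of the hull, has threshold $v^{1/4}$, assuming that noisy sparse parities are hard.
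\end{abstract}

\section{Introduction}
A classifier is robust to few-pixel attacks at an image with $v$ pixels if no change to $t$ pixels alters its decision. The perturbed images form an $\ell_0$-ball, which is a union of $\binom vt$ boxes. Verifiers for this property bound the network over groups of boxes and split a group when its bound is too loose~\citep{calzone,coverd,focus,focus2}. Their cost grows quickly with $t$, and their benchmarks stop at about six pixels.

\citet{source} identify the convex hull of the $\ell_0$-ball as the intersection of the input box with an $\ell_1$-like polytope, and they optimize linear bounds exactly over it with the \emph{top-$t$} bound propagation. Two of their findings call for a theory. First, top-$t$ speeds up the search but does not replace it. Second, the polytope is much worse than the hull for verification, although their volumes almost coincide. Both findings may be artifacts of linear relaxations, or they may hold for every efficient verifier. We therefore ask: how many pixels can be certified in polynomial time, and how does the answer depend on the shape of the perturbation space?

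We answer this question for networks with Gaussian weights, any fixed depth, and width $m$ with $v^{\Omega(1)}\le m\le v$. Table~\ref{tab} shows the results. Polynomial time suffices far beyond the reach of linear bound propagation, but it loses a factor of $m^{1/16}$ against the true radius. Passing from the ball to its hull costs at most a logarithmic factor. Passing from the hull to the polytope costs a further factor of $m^{3/16}$.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Perturbation space & Linear bound propagation & Polynomial time & True radius\\
\midrule
$\ell_0$-ball & at most $\sqrt v\,m^{-1/4}$ & $\sqrt v\,m^{-1/16}$ & $\sqrt v$\\
Convex hull & at most $\sqrt v\,m^{-1/4}$ & $\sqrt v\,m^{-1/16}$ & $\sqrt v$\\
$\ell_1$-like polytope & at most $\sqrt v\,m^{-1/4}$ & $\sqrt v\,m^{-1/4}$ & $\sqrt v$\\
\bottomrule
\end{tabular}
\caption{The largest certifiable radius, up to logarithmic factors. The optimality of the polynomial-time column relies on Assumption~\ref{as:bpc} (first two rows) and Assumption~\ref{as:par} (last row). All other claims are unconditional.}
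\label{tab}
\end{table}

The verifier and the lower bounds both focus on the roughly $m^{3/4}$ neurons of each layer that are closest to switching. Linear bound propagation lets each of them suffer its own worst perturbation. Our verifier proves that no single sparse perturbation moves many of them far. Conversely, a biclique hidden in their weights creates such a perturbation, and it remains hard to detect just beyond the radius at which our verifier stops.

Our contributions are as follows:
\begin{itemize}
\item A quadratic bound propagation over the hull, sound for every ReLU network. On Gaussian networks, up to logarithmic factors, it certifies radius $\sqrt v\,m^{-1/16}$ in polynomial time and the true radius in time $v^{O(\sqrt t)}$ (Theorems~\ref{thm:sound} and~\ref{thm:alg}).
\item Matching lower bounds: a conditional one for all polynomial-time verifiers, and an unconditional low-degree one for larger radii (Theorems~\ref{thm:bpc} and~\ref{thm:ld}).
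\item A separation of the hull from the $\ell_1$-like polytope, and a limit on linear bound propagation that no covering design overcomes (Theorems~\ref{thm:poly}, \ref{thm:par} and~\ref{thm:lin}).
\end{itemize}

\section{Preliminaries}
In this section, we fix the model and the hardness assumptions.

\paragraph{Perturbation spaces}
Let $\bar x\in\mathcal D=[0,1]^v$ and let $t$ be a positive integer. The ball $\Bz$ consists of all $y\in\mathcal D$ that differ from $\bar x$ in at most $t$ entries. The polytope is $\Bo=\{y\in\R^v\mid\sum_i\delta_i(y)\le t\}$, where $\delta_i(y)$ is $|y_i-\bar x_i|$ divided by $1-\bar x_i$ if $y_i>\bar x_i$, and by $\bar x_i$ otherwise (with $0/0=0$). \citet{source} prove that the convex hull of $\Bz$ is $\Hull=\mathcal D\cap\Bo$. Their volume formula gives $\mathrm{vol}(\Hull)/\mathrm{vol}(\Bo)=1-O(ve^{-\sqrt v})$ for $t\le\sqrt v$.

We write $r=y-\bar x$. Then $\|r\|_1\le t$ on $\Bo$, and also $\|r\|_2^2\le t$ on $\Hull$. We set $\epsilon_i=1$ if $\bar x_i\le 1/2$ and $\epsilon_i=-1$ otherwise, so that pixel $i$ can always move by $\epsilon_i/2$.

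\paragraph{Networks}
A network has $L\ge1$ hidden layers and sizes $n_0=v$, $n_1=\dots=n_L=m$, $n_{L+1}=1$. On input $h_0=y$, it computes $z_l=W_lh_{l-1}$ and $h_l=\sigma(z_l)$, where $\sigma(z)=\max(z,0)$. Its output is $f(y)=z_{L+1}$. A bar marks values at $\bar x$, e.g., $\bar z_l$ and $\bar h_l$. The network is \emph{robust} in a set if $\sign f=\sign f(\bar x)$ throughout it.

In a \emph{Gaussian network}, all weights are independent and the entries of $W_l$ are $N(0,1/n_{l-1})$. Rescaling a layer does not change the classifier, so this covers the usual Gaussian initializations without biases. Throughout, $L$ and $c>0$ are fixed, $v\to\infty$, $v^c\le m\le v$, and $\bar x$ is any deterministic input with $\|\bar x\|_2^2\ge cv$. We write
\[
T=t/\sqrt v,\qquad t_0=\sqrt v\,m^{-1/16},\qquad t_1=\sqrt v\,m^{-1/4}.
\]
\emph{W.h.p.}\ means with probability $1-o(1)$. The notation $X\lesssim Y$ means $X\le Y\log^{O(1)}v$, with an exponent depending only on $L$ and $c$. Unmarked norms are Euclidean or spectral, and $Q[I]$ is the principal submatrix of $Q$ on $I$.

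The true radius is about $\sqrt v$ for all three spaces. This scale was found for infinitely wide networks by \citet{depalma19,depalma21}. The appendix proves the version we need.

\begin{theorem}\label{thm:true}
W.h.p., a Gaussian network is robust in $\Bo$ if $t=o(\sqrt{v/\log v})$, and is not robust in $\Bz$ if $t\ge\sqrt v\log v$.
\end{theorem}

\paragraph{Verifiers}
A \emph{verifier} receives the weights, $\bar x$ and $t$, and answers ``robust'' or ``unknown''. It may never answer ``robust'' for a network that is not. As is customary for Gaussian inputs, algorithms operate on real numbers and may sample from explicit densities. An algorithm \emph{distinguishes} two distributions if its acceptance probabilities differ by at least a positive constant for all large $v$.

\begin{assumption}[Bipartite planted clique; {\citealp[Conjecture 2.3]{bb20}}]\label{as:bpc}
Let $s$ and $v$ be polynomially related, $K=o(\sqrt s)$ and $t=o(\sqrt v)$. No randomized polynomial-time algorithm distinguishes a uniform matrix in $\{0,1\}^{s\times v}$ from such a matrix with a random $K\times t$ submatrix set to $1$.
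\end{assumption}

\begin{assumption}[Noisy sparse parity; see \citealp{valiant}]\label{as:par}
For every $C$ there is an even constant $K$ such that no randomized $O(v^C)$-time algorithm distinguishes the following two labelings of $v$ uniform samples $x\in\{\pm1\}^v$. In the first, the labels are uniform signs. In the second, they are $\prod_{i\in S}x_i$ for a hidden random $K$-set $S$, each flipped independently with probability $1/4$.
\end{assumption}

Assumption~\ref{as:par} is used only for the polytope.

\section{Quadratic Bound Propagation}
In this section, we present our verifier. We begin with an exact expansion of the network around $\bar x$. We then bound its error terms over the hull and, lastly, over the polytope.

\subsection{Linearization Errors}
Let $D_l$ be the diagonal matrix with entries $\mathbf 1\{\bar z_{l,j}>0\}$. For $0\le k<l\le L+1$, let
\[
M_{l,k}=W_lD_{l-1}W_{l-1}\cdots D_{k+1}W_{k+1},\qquad g_k=M_{L+1,k}^\top .
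\]
Let $u_l=z_l-\bar z_l$ be the change in layer $l$, and let $e_l=h_l-\bar h_l-D_lu_l$ be its linearization error. Since $u_{l+1}=W_{l+1}(D_lu_l+e_l)$,
\begin{equation}\label{eq:expand}
u_l=M_{l,0}\,r+\sum_{k=1}^{l-1}M_{l,k}e_k,\qquad f(y)=f(\bar x)+\ip{g_0}{r}+\sum_{l=1}^L\ip{g_l}{e_l}.
\end{equation}
Top-$t$ computes the exact range of $\ip{g_0}{r}$, so it remains to bound the errors. Since $\sigma(|u|-a)\le u^2/(4a)$ for $a>0$, every scale $\rho>0$ gives a parabola above each error:
\begin{equation}\label{eq:parabola}
0\le e_{l,j}\le\sigma(|u_{l,j}|-|\bar z_{l,j}|)\le\sigma(\rho-|\bar z_{l,j}|)+\frac{u_{l,j}^2}{4\max(|\bar z_{l,j}|,\rho)} .
\end{equation}
We bound the sum of the parabolas of a layer, rather than each one. To this end, define
\[
\Lambda_l^\rho=\mathrm{diag}\big(1/\max(|\bar z_{l,j}|,\rho)\big),\qquad \|u\|_{l,\rho}^2=u^\top\Lambda_l^\rho u,\qquad Q_{l,k}^\rho=M_{l,k}^\top\Lambda_l^\rho M_{l,k}.
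\]

\paragraph{Illustration}
We explain the exponent informally for $L=1$, ignoring logarithms. The constant terms in~\eqref{eq:parabola} sum to $\rho^2m$. The matrix $Q_{1,0}^\rho$ has diagonal entries of order $m/v$. Its other entries are sums of terms with random signs and have order $\sqrt{m/\rho}/v$. The output weights have order $m^{-1/2}$, so the output error is at most of order
\[
\rho^2\sqrt m+\frac{\sqrt m}{v}\|r\|_2^2+\frac{\|r\|_1^2}{v\sqrt\rho}.
\]
The margin $|f(\bar x)|$ has order $1$. The first term thus allows $\rho=m^{-1/4}$, and the third then allows $t=t_0$. The second term is harmless on the hull, where $\|r\|_2^2\le t$. On the polytope, $\|r\|_2^2$ can have order $t^2$, which allows only $t=t_1$.

\subsection{Bound Propagation for the Convex Hull}

\paragraph{Quadratic forms}
The verifier has an integer parameter $q\ge1$. For a positive semidefinite $Q$, let $\off_q(Q)$ be the largest spectral norm of a principal submatrix of order at most $2q$, after the diagonal is set to zero. In particular, $\off_1(Q)=\max_{i\ne j}|Q_{ij}|$. Define $\Phi\ge0$ by
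\[
\Phi(Q;a,b)^2=b^2\max_iQ_{ii}+(b+a/\sqrt q)^2\off_q(Q).
\]

\begin{observation}\label{obs}
If $\|r\|_1\le a$ and $\|r\|_2\le b$, then $r^\top Qr\le\Phi(Q;a,b)^2$.
\end{observation}
This follows from the block decomposition of \citet{crt}. Sort the entries of $r$ by decreasing magnitude and split them into blocks $r^{(1)},r^{(2)},\dots$ of size $q$. Then $\|r^{(i+1)}\|_2\le\|r^{(i)}\|_1/\sqrt q$, so $\sum_i\|r^{(i)}\|_2\le b+a/\sqrt q$. Each ordered pair of blocks contributes at most $\off_q(Q)\|r^{(i)}\|_2\|r^{(j)}\|_2$ to the off-diagonal part of the form.

\paragraph{Propagation}
In a deep network, the error $e_k$ perturbs the later layers. The bounds on its norms are too weak to treat it like $r$ without a polynomial loss. We therefore split it into a part with a small known support and a part with a small $\ell_1$ norm. This requires two scales, $\theta>0$ and $\tau=\sqrt\theta$. Let $I_k=\{j\mid|\bar z_{k,j}|\le\tau\}$. For $l=1,\dots,L$ and $\rho\in\{\tau,\theta\}$, the verifier computes
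\begin{equation}\label{eq:rec}
B_l^\rho=\Phi\big(Q_{l,0}^\rho;t,\sqrt t\big)+\sum_{k=1}^{l-1}\Big[\sqrt{\tau\|Q_{l,k}^\rho[I_k]\|}\;B_k^\tau+\Phi\Big(Q_{l,k}^\rho;\tfrac14(B_k^\tau)^2,\|\bar z_k\|_\infty^{1/2}B_k^\tau\Big)\Big]
\end{equation}
and
\[
\mathrm{Err}=\sum_{l=1}^L\|g_l\|_\infty\Big(\tfrac14(B_l^\theta)^2+\sum_j\sigma(\theta-|\bar z_{l,j}|)\Big).
\]
It answers ``robust'' if $|f(\bar x)|>\max_{y\in\Hull}|\ip{g_0}{r}|+\mathrm{Err}$. Its running time is $v^{O(q)}$. For $q=1$, the main cost is $O(L^2)$ matrix products and spectral norms.

\begin{theorem}\label{thm:sound}
For every choice of weights and every $y\in\Hull$, $|f(y)-f(\bar x)-\ip{g_0}{r}|\le\mathrm{Err}$.
\end{theorem}
\begin{proof}
We show by induction on $l$ that $\|u_l\|_{l,\rho}\le B_l^\rho$ for both scales. For $k<l$, write $e_k=e'+e''$, where $e'$ is supported on $I_k$ and $e''$ on its complement. Since $e_{k,j}\le|u_{k,j}|$,
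\[
\|e'\|_2^2\le\tau\|u_k\|_{k,\tau}^2,\qquad \|e''\|_2^2\le\|\bar z_k\|_\infty\|u_k\|_{k,\tau}^2 .
\]
By~\eqref{eq:parabola} at scale $\tau$, also $\|e''\|_1\le\frac14\|u_k\|_{k,\tau}^2$. By the induction hypothesis and Observation~\ref{obs}, the three kinds of terms in~\eqref{eq:rec} bound the $\|\cdot\|_{l,\rho}$ norms of $M_{l,0}r$, $M_{l,k}e'$ and $M_{l,k}e''$. The triangle inequality in~\eqref{eq:expand} completes the induction. Finally, $|\ip{g_l}{e_l}|\le\|g_l\|_\infty\|e_l\|_1$, and we sum~\eqref{eq:parabola} at scale $\theta$.
\end{proof}

We next determine the radius that this verifier certifies.

\begin{theorem}\label{thm:alg}
There is a constant $C=C(L,c)$ with the following property. Let $\lambda=\log^Cv$ and $t\le\sqrt v/\lambda$. With
\[
\theta=m^{-1/4}/\lambda\qquad\text{and}\qquad q=\big\lceil\lambda^3(t/t_0)^4\big\rceil\le\sqrt t+1,
\]
the verifier w.h.p.\ proves a Gaussian network robust in $\Hull$, and hence in $\Bz$, in time $v^{O(q)}$. In particular, it runs in polynomial time for $t\le t_0/\lambda$.
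\end{theorem}
\begin{proof}
We have $(t/t_0)^4=T^4m^{1/4}$ and $T\le1/\lambda$. Thus $q\le Tm^{1/4}+1$, which is at most $\sqrt t+1$ and at most $\sqrt m$. Moreover, $q\theta\ge\lambda^2T^4$, so
\begin{equation}\label{eq:par}
T^2/\sqrt{q\theta}\le1/\lambda\qquad\text{and}\qquad T\le(q\theta)^{1/4}\le\sqrt{q\tau}.
\end{equation}
By Lemma~\ref{lem:gram} (appendix), w.h.p.\ $\|g_k\|_\infty\lesssim n_k^{-1/2}$ and, for both scales,
\[
\Phi(Q_{l,k}^\rho;a,b)^2\lesssim\frac{m}{n_k}b^2+\frac{\sqrt m}{n_k\sqrt{q\rho}}a^2,\qquad\|Q_{l,k}^\rho[I_k]\|\lesssim1+\frac\tau\rho .
\]
By Lemma~\ref{lem:basic}, $\|\bar z_k\|_\infty\lesssim1$ and $\sum_j\sigma(\theta-|\bar z_{l,j}|)=O(\theta^2m)$. None of the hidden factors depends on $C$.

Let $\beta_l^\rho=(B_l^\rho)^2/\sqrt m$. We substitute these bounds in~\eqref{eq:rec}. Since $\sqrt m\,t/v\le T$ and $\tau(1+\tau/\rho)\le2$,
\[
\beta_l^\rho\lesssim T+\frac{T^2}{\sqrt{q\rho}}+\sum_{k=1}^{l-1}\Big(\beta_k^\tau+\frac{(\beta_k^\tau)^2}{\sqrt{q\rho}}\Big).
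\]
For $\rho=\tau$, the second part of~\eqref{eq:par} and induction give $\beta_l^\tau\lesssim T$. For $\rho=\theta$, the first part then gives $\beta_l^\theta\lesssim1/\lambda$. Therefore,
\[
\max_{y\in\Hull}|\ip{g_0}{r}|+\mathrm{Err}\lesssim T+\sum_l\beta_l^\theta+\theta^2\sqrt m\lesssim1/\lambda .
\]
For a large enough $C$, the left side is at most $1/\log v$. Given the hidden layers, $f(\bar x)$ is Gaussian with variance $\|\bar h_L\|^2/m=\Theta(1)$. Hence, w.h.p.\ $|f(\bar x)|>1/\log v$.
\end{proof}

\subsection{Bound Propagation for the Polytope}
For the polytope, a simpler propagation attains the radius that we later prove optimal.

\begin{theorem}\label{thm:poly}
There are a constant $C$ and a polynomial-time verifier that w.h.p.\ proves a Gaussian network robust in $\Bo$ for $t\le t_1/\log^Cv$.
\end{theorem}
\begin{proof}
Let $\theta$ be the maximum of $m^{-1/2}$ and all the numbers $t|(M_{l,0})_{ji}|$. Then $\|M_{l,0}r\|_\infty\le\theta$ on $\Bo$. Let $p_l=u_l-M_{l,0}r$. By~\eqref{eq:parabola}, $e_{l,j}\le\sigma(\theta+|p_{l,j}|-|\bar z_{l,j}|)$. Hence,
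\[
\|p_l\|\le\sum_{k=1}^{l-1}\|M_{l,k}\|\|e_k\|,\quad
\|e_l\|\le\|\sigma(\theta-|\bar z_l|)\|+\|p_l\|,\quad
\|e_l\|_1\le\|\sigma(2\theta-|\bar z_l|)\|_1+\frac{\|p_l\|^2}{4\theta}.
\]
The verifier evaluates these bounds layer by layer and uses them in~\eqref{eq:expand}. By Lemma~\ref{lem:gram}, $\theta\lesssim T+m^{-1/2}$. By Lemma~\ref{lem:basic}, the first two bounds are $O(\sqrt{\theta^3m})$ and the third is $O(\theta^2m)$. The resulting bound on $|f(y)-f(\bar x)|$ is $\lesssim T+\theta^2\sqrt m$, which is below $1/\log v$ for a large enough $C$.
\end{proof}

\section{Lower Bounds}
In this section, we show that these radii are optimal up to logarithmic factors. Each lower bound creates a violation in the first layer and carries it to the output.

\subsection{Planting an Attack}
Let $F$ be the map from $h_1$ to the output, and let $g=g_1$ and $\varsigma=\sign f(\bar x)$. From here on, $g_j$ with a neuron index $j$ is an entry of $g$. Let $s=\lfloor m^{3/4}\rfloor$. Among the $10s$ first-layer neurons with the smallest $|\bar z_{1,j}|$, let $A$ consist of the $s$ with the smallest $\varsigma g_j$. These neurons are close to switching, and activating them lowers the margin. By Lemma~\ref{lem:grad} (appendix), w.h.p.\ $\|g\|_\infty=O(\sqrt{\log v/m})$ and
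\begin{equation}\label{eq:A}
|\bar z_{1,j}|=O(m^{-1/4}),\qquad\varsigma g_j\le-\Omega(m^{-1/2})\qquad\text{for all }j\in A.
\end{equation}

Let $P_l$ be the orthogonal projection onto $\bar h_l^\perp$, where $\bar h_0=\bar x$. Given $Y\in\R^{s\times v}$, we sample a Gaussian network $f$. We keep $W_1\bar x$ and the later layers, and replace the rows of $W_1P_0$ indexed by $A$ with the rows of $YP_0/\sqrt v$. We call the result $f^Y$. The matrix $W_1P_0$ is independent of $(\bar z_1,W_2,\dots,W_{L+1})$, which determines $A$. Thus, \emph{if $Y$ is a standard Gaussian matrix, then $f^Y$ is exactly a Gaussian network}.

\begin{lemma}\label{lem:plant}
Let $(Y,r)$ be independent of $f$, and let $w=YP_0r/\sqrt v$ and $w^0=(W_1P_0r)_A$, both indexed by $A$. If w.h.p.\ $\|r\|\le\sqrt v\,m^{-1/6}$ and $\|w\|\le m^{1/3}$, then w.h.p.
\[
f^Y(\bar x+r)=(1+o(1))\sum_{j\in A}g_j\big(\sigma(w_j)-\sigma(w_j^0)\big)+O(\sqrt{\log v}).
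\]
\end{lemma}
The proof is in the appendix. Its main step shows that the later layers act almost linearly on this perturbation, although it depends on their weights. We apply the lemma to a spiked matrix. For $S\subseteq[v]$, let $\epsilon_S$ equal $\epsilon_i$ on $S$ and $0$ elsewhere.

\begin{lemma}\label{lem:spike}
Let $t\le\sqrt v$ and $m^{1/8}\log^2v\le Tb\le m^{1/4}$. Let $Y=Z+b\,\xi\epsilon_S^\top$, where $Z$ is standard Gaussian, $\xi\in\R^s$ is a uniform unit vector, and $S$ is a uniform $t$-set, all independent. Then w.h.p.\ $f^Y$ is not robust in $\Bz$.
\end{lemma}
\begin{proof}
Take $r=\epsilon_S/2$, so that $\bar x+r\in\Bz$ and $\|r\|\le v^{1/4}\le\sqrt v\,m^{-1/4}$. Since $\|P_0\epsilon_S\|^2=t-O(t^2/v)$, we have $w=ZP_0r/\sqrt v+b'\xi$ with $b'=\Theta(Tb)$. W.h.p., all entries of $w^0$ and of $ZP_0r/\sqrt v$ are $O(m^{-1/4}\sqrt{\log v})$. Hence, Lemma~\ref{lem:plant} applies, and these entries change its sum by $O(\log v)$. W.h.p., $\sum_j\sigma(\xi_j)=\Theta(\sqrt s)$. By~\eqref{eq:A},
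\[
\varsigma f^Y(\bar x+r)\le-\Omega\big(Tb\sqrt{s/m}\big)+O(\log v)\le-\Omega(\log^2v).\qedhere
\]
\end{proof}

\subsection{Lower Bounds for the $\ell_0$-Ball}

\begin{theorem}\label{thm:bpc}
Under Assumption~\ref{as:bpc}, for $t\ge t_0\log^4v$, no polynomial-time verifier proves a Gaussian network robust in $\Bz$, or in $\Hull$, with probability bounded away from zero.
\end{theorem}
\begin{proof}
A certificate for a larger set is also one for a smaller set. It thus suffices to plant an attack in $\Bz$ for $t=\lceil t_0\log^4v\rceil=o(\sqrt v)$. Consider an instance of Assumption~\ref{as:bpc} with $K=\lfloor\sqrt s/\log v\rfloor$. We make it Gaussian by the method of \citet{mawu} and \citet{bbh}.

Let $\mu=1/(2\log v)$, let $\phi$ be the $N(0,1)$ density, and let $\psi$ be the density of $N(\mu,1)$ conditioned on $[-\log v,\log v]$. Then $\psi\le(1+o(1))e^{1/2}\phi\le2\phi$. Replace each $1$ by a sample from $\psi$ and each $0$ by a sample from $2\phi-\psi$. A uniform bit thereby becomes exactly $N(0,1)$. Next, multiply column $i$ by $\epsilon_i$, and multiply the matrix on the left by a uniformly random orthogonal matrix. Call the result $Y$, and run the verifier on $f^Y$.

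Without a biclique, $Y$ is standard Gaussian, so $f^Y$ is a Gaussian network. With a biclique, $Y$ is within total variation distance $Kt\,e^{-\Omega(\log^2v)}=o(1)$ of the matrix in Lemma~\ref{lem:spike} with $b=\mu\sqrt K$. Here, $Tb=\Theta(m^{1/8}\log^{5/2}v)$. Thus, w.h.p.\ $f^Y$ is not robust, and the verifier answers ``unknown''. A successful verifier would therefore distinguish the two cases.
\end{proof}

\paragraph{Larger radii}
We next match the parameter $q$ of Theorem~\ref{thm:alg}. In the low-degree framework, polynomials of degree $d$ serve as a model for algorithms with running time $v^{\widetilde\Theta(d)}$~\citep{kwb,dkwb}. The following statement about polynomials is unconditional. Its interpretation as a bound on the running time of all algorithms is conjectural.

\begin{theorem}\label{thm:ld}
Let $t\le\sqrt v$ and $1\le d\le(t/t_0)^4/\log^9v$, and let $\mathbb Q$ be the law of a Gaussian network. There is a law $\mathbb P$ on networks that are w.h.p.\ not robust in $\Bz$, such that every polynomial $p$ of degree at most $d$ in the weights satisfies
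\[
|\E_{\mathbb P}\,p-\E_{\mathbb Q}\,p|\le O(\log^{-1/2}v)\sqrt{\Var_{\mathbb Q}p}.
\]
\end{theorem}
\begin{proof}
Let $\mathbb P$ be the law of $f^Y$ in Lemma~\ref{lem:spike} with $b=m^{1/8}\log^2v/T$. Given $f$, the weights of $f^Y$ are affine in $Y$. By Jensen's inequality and the law of total variance, it suffices to prove the inequality for polynomials in $Y$. For a model $Y=Z+X$, the largest squared ratio of the change in mean to the standard deviation under $Y=Z$, over polynomials of degree at most $d$, is $\sum_{i=1}^d\E\ip{X}{X'}^i/i!$, where $X'$ is an independent copy of $X$~\citep{kwb}.

Here, $\ip{X}{X'}=b^2\ip{\xi}{\xi'}|S\cap S'|$. Its odd moments vanish, and $\E\ip{\xi}{\xi'}^{2j}\le(2j-1)!!/s^j$. The $i$-th factorial moment of $|S\cap S'|$ is at most $(t^2/v)^i\le1$. Hence, $\E|S\cap S'|^{2j}$ is at most the number of partitions of a $2j$-set, which is at most $(2j)^{2j}$. The sum is therefore at most
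\[
\sum_{1\le j\le d/2}\Big(\frac{b^4}{s}\Big)^j\frac{(2j)^{2j}}{2^jj!}\le\sum_{j\ge1}\Big(\frac{e\,d\,b^4}{s}\Big)^j=O(1/\log v),
\]
because $b^4/s=O((t_0/t)^4\log^8v)$.
\end{proof}

\subsection{Lower Bound for the Polytope}
In the polytope, the attacker can spend the whole budget on a constant number of pixels. This allows an attack that is hidden in a high-order correlation of their weights.

\begin{theorem}\label{thm:par}
Under Assumption~\ref{as:par}, for $t\ge t_1\log v$, no polynomial-time verifier proves a Gaussian network robust in $\Bo$ with probability bounded away from zero.
\end{theorem}
\begin{proof}
Again, it suffices to plant an attack for $t=\lceil t_1\log v\rceil$. Fix an even $K$ and let $\zeta=(-1)^{K/2+1}$. For independent standard Gaussians $\gamma_1,\dots,\gamma_K$, let $\Sigma=\sum_i\gamma_i$ and $\chi=\prod_i\sign\gamma_i$. Then $\E\chi=\E[\chi\Sigma]=0$. Factoring the characteristic function gives $\E[\chi\cos(u\Sigma)]=-\zeta(\E\sin(u|\gamma_1|))^K$. Since $|a|=\frac2\pi\int_0^\infty(1-\cos(ua))u^{-2}du$,
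\[
c_K:=\tfrac12\zeta\,\E[\chi\sigma(\Sigma)]=\frac1{2\pi}\int_0^\infty\frac{(\E\sin(u|\gamma_1|))^K}{u^2}\,du>0 .
\]

Given an instance of Assumption~\ref{as:par}, keep the first $s$ samples $x_1,\dots,x_s$ with label $\zeta$, which exist w.h.p. Set $Y_{ji}=\epsilon_ix_{ji}|\gamma_{ji}|$ with fresh standard Gaussians $\gamma_{ji}$. If the labels are uniform, $Y$ is standard Gaussian. Otherwise, the vectors $(\epsilon_iY_{ji})_{i\in[v]}$ are independent, and each has density $1+\frac\zeta2\prod_{i\in S}\sign a_i$ at $a\in\R^v$ relative to the standard Gaussian.

In the latter case, take $r=\frac{t}{2K}\epsilon_S$. Each pixel in $S$ has $\delta_i\le t/K$, so $\bar x+r\in\Bo$. The density is at most $3/2$, so w.h.p.\ $\|Y\bar x\|_\infty\lesssim\sqrt v$. Since $r-P_0r=O(t/v)\,\bar x$, up to errors $\lesssim t/v$ we have
\[
w_j=\frac{T}{2K}\Sigma_j,\qquad w_j^0=\frac{T}{2K}\Sigma_j^0,
\]
where $\Sigma_j=\sum_{i\in S}\epsilon_iY_{ji}$ and $\Sigma_j^0\sim N(0,K)$. These errors contribute $o(1)$ to the sum in Lemma~\ref{lem:plant}. That lemma applies because $\|r\|\le t$ and $\|w\|\lesssim m^{1/8}$. Given $g$ and $A$, the differences $\sigma(\Sigma_j)-\sigma(\Sigma_j^0)$ are independent, with mean $c_K$ and bounded variance. By Chebyshev's inequality and~\eqref{eq:A}, w.h.p.
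\[
\varsigma f^Y(\bar x+r)\le-\Omega(Ts/\sqrt m)+O(\sqrt{\log v})=-\Omega(\log v).
\]
A successful verifier would thus distinguish the two labelings for every even $K$, in time $O(v^C)$ with $C$ independent of $K$.
\end{proof}

\subsection{Comparison to Linear Bound Propagation}
For a $t$-set $S$, let $\mathcal D_S\subseteq\Bz$ be the box in which only the pixels of $S$ vary. By \emph{linear bound propagation} we mean any method whose only constraint on a first-layer activation is that $(z_{1,j},h_{1,j})$ lies in the convex hull of the graph of $\sigma$, taken over an interval containing the range of $z_{1,j}$. The method may treat the input set and all later layers exactly. This includes the box, top-$t$ and $t$-times-top propagations of \citet{source}.

\begin{theorem}\label{thm:lin}
Let $t\ge t_1\log v$. W.h.p., for all but an $o(1)$ fraction of the $t$-sets $S$, linear bound propagation fails to prove a Gaussian network robust in any set containing $\mathcal D_S$.
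\end{theorem}
\begin{proof}
Let $\eta=m^{-1/4}(\log v)/6$. Within $\mathcal D_S$, the value $z_{1,j}$ can rise by $\frac12\sum_{i\in S}\sigma(\epsilon_iW_{1,ji})$ and fall by $\frac12\sum_{i\in S}\sigma(-\epsilon_iW_{1,ji})$. Both amounts have mean $T/\sqrt{8\pi}$ and exceed $T/6\ge\eta$ with probability $1-e^{-\Omega(t)}$. By Markov's inequality, w.h.p.\ this holds for all $j$ and almost all $S$.

For such an $S$ and $j\in A$, the chord over $[\bar z_{1,j}-\eta,\bar z_{1,j}+\eta]$ passes at least $\eta/4$ above the point $(\bar z_{1,j},\bar h_{1,j})$, by~\eqref{eq:A}. The relaxation thus admits $y=\bar x$ with $h_1=\bar h_1+\Delta$, where $\Delta=\frac\eta4\mathbf 1_A$. We have $\|\Delta\|\lesssim m^{1/8}$ and $\varsigma\ip{g}{\Delta}\le-\Omega(\log v)$. By Lemma~\ref{lem:transfer} (appendix), w.h.p.\ $\varsigma F(\bar h_1+\Delta)<0$.
\end{proof}

Hence, for $t_1\log v\le t\le t_0/\lambda$, a verifier that prunes groups of boxes by linear bound propagation leaves almost all $\binom vt$ boxes to its fallback procedure. In the same range, our verifier certifies the whole ball in a single polynomial-time pass.

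\section{Related Work}
\citet{chiang} and \citet{xu} introduce top-$t$ bounds, and \citet{source} extend them and relate them to the convex hull. \citet{calzone,coverd} verify $\ell_0$-balls with covering designs. \citet{focus,focus2} add branching on perturbed locations and obtain the best practical performance we know of. These works do not bound the radius certifiable in polynomial time. \citet{crown} use quadratic bounds on activations, and \citet{raghunathan} use semidefinite relaxations. \citet{salman} study the barrier faced by single-neuron relaxations. Theorem~\ref{thm:lin} quantifies this barrier for few-pixel attacks.

Exact verification is hard in the worst case~\citep{katz}, even after the weights are randomly perturbed~\citep{soltanalian}. The work closest to our lower bounds is by \citet{goldwasser}. They hide a sparse PCA spike in a random ReLU layer and observe that undetectable backdoors obstruct robustness certification; see also \citet{choudhary}. We follow this idea. In contrast to them, we confine the spike to the neurons that are close to switching, carry its effect through any fixed depth, and obtain a radius that a verifier matches.

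\citet{kz} certify the restricted isometry property by enumerating small submatrices, as we do in $\off_q$, and \citet{dkwb} prove a matching low-degree bound for that problem. Our analysis of random networks uses two known tools: Gaussian conditioning on the forward pass~\citep{montanari} and the counting of sign changes~\citep{allenzhu}.

\section{Conclusion}
We show that, up to logarithmic factors, Gaussian ReLU networks of width $m\le v$ can be certified against $\sqrt v\,m^{-1/16}$ pixels in polynomial time, and that this is optimal under the bipartite planted clique conjecture. The convex hull of the $\ell_0$-ball preserves this threshold, while the $\ell_1$-like polytope lowers it to $\sqrt v\,m^{-1/4}$ if noisy sparse parities are hard. Our bound propagation is sound for arbitrary weights, but its guarantees are asymptotic and concern fully connected Gaussian networks. We have not evaluated it on trained networks.

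\appendix
\section{Proofs}
We use standard bounds on Gaussian vectors and matrices~\citep{vershynin}, and the following two facts. First, for a standard Gaussian vector $\gamma$ and a positive semidefinite $\Lambda$, with probability at least $1-2e^{-x}$~\citep{lm},
\begin{equation}\label{eq:lm}
|\gamma^\top\Lambda\gamma-\tr\Lambda|\le2\|\Lambda\|_F\sqrt x+2\|\Lambda\|x .
\end{equation}
Second, the unit sphere of $\R^n$ has a net of at most $9^n$ points such that every symmetric $H$ satisfies $\|H\|\le2\max_\xi|\xi^\top H\xi|$, with the maximum taken over the net.

Let $\mathcal F=(\bar z_1,\dots,\bar z_{L+1})$. Conditioning on one layer after another gives
\begin{equation}\label{eq:cond}
W_l=\frac{\bar z_l\bar h_{l-1}^\top}{\|\bar h_{l-1}\|^2}+\frac{G_lP_{l-1}}{\sqrt{n_{l-1}}},
\end{equation}
where the $G_l$ are standard Gaussian matrices, independent of each other and of $\mathcal F$. We call randomness \emph{external} if it is independent of $(\bar z_1,W_2,\dots,W_{L+1})$. For example, $G_1$ is external.

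\begin{lemma}\label{lem:basic}
W.h.p., $\|W_l\|=O(1)$ and $\|\bar z_l\|_\infty=O(\sqrt{\log v})$ for $l\le L+1$, and every hidden layer $l$ satisfies:
\begin{enumerate}
\item $\|\bar h_l\|^2=\Theta(m)$, $\|\bar z_l\|^2=\Theta(m)$, and $\tr D_l\ge m/3$.
\item For all $\rho\in[m^{-1/2},1]$, there are $\Theta(\rho m)$ indices $j$ with $|\bar z_{l,j}|\le\rho$, and $\tr\Lambda_l^\rho=O(m\log m)$.
\item If $z$ and $z'$ are within distance $O(m^{1/3})$ of $\bar z_l$, then $\sigma(z')-\sigma(z)=D'(z'-z)$, where $D'$ is diagonal, has entries in $[0,1]$, and differs from $D_l$ in $O(m^{8/9})$ entries.
\end{enumerate}
\end{lemma}
\begin{proof}
The bound on $\|W_l\|$ holds since $n_l\le n_{l-1}$. Given the earlier layers, the entries of $\bar z_l$ are independent $N(0,\|\bar h_{l-1}\|^2/n_{l-1})$. By induction, this variance is $\Theta(1)$, which gives the bound on $\|\bar z_l\|_\infty$ and part 1. Chernoff's bound at dyadic values of $\rho$ gives the count in part 2, and summing over dyadic ranges gives the trace.

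In part 3, $D'$ holds the slopes of $\sigma$ between $z_j$ and $z'_j$. We can take it equal to $D_l$ wherever $z_j$, $z'_j$ and $\bar z_{l,j}$ have the same sign. At every other index, either $|\bar z_{l,j}|\le m^{-1/9}$ or one of $z_j,z'_j$ is farther than $m^{-1/9}$ from $\bar z_{l,j}$. Each case covers $O(m^{8/9})$ indices.
\end{proof}

\begin{lemma}\label{lem:gram}
Let $q\le\sqrt m$, $\rho\in[m^{-1/2},1]$ and $\tau\in[m^{-1/2},m^{-1/8}]$. W.h.p., for all $0\le k<l\le L$:
\begin{enumerate}
\item $\Phi(Q_{l,k}^\rho;a,b)^2\lesssim\frac{m}{n_k}b^2+\frac{\sqrt m}{n_k\sqrt{q\rho}}a^2$ for all $a,b\ge0$.
\item $\|Q_{l,k}^\rho[I_k]\|\lesssim1+\tau/\rho$, if $k\ge1$.
\item The entries of $M_{l,k}$ have magnitude $\lesssim n_k^{-1/2}$. This also holds for $l=L+1$.
\end{enumerate}
The hidden factors do not depend on $q$, $\rho$ or $\tau$.
\end{lemma}
\begin{proof}
We condition on $\mathcal F$ and assume the conclusions of Lemma~\ref{lem:basic} that concern $\mathcal F$.

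\textbf{One direction:}
Fix a unit vector $\xi\in\R^{n_k}$ and let $\omega=|\ip{\xi}{\bar h_k}|/\|\bar h_k\|$. By~\eqref{eq:cond} and $D_i\bar z_i=\bar h_i$, for $i>k$ we have
\[
M_{i,k}\xi=c_i\bar z_i+\nu_i\gamma_i .
\]
Here, the $\gamma_i\in\R^{n_i}$ are independent standard Gaussian vectors, $|c_{k+1}|=\omega/\|\bar h_k\|$, $\nu_{k+1}^2=(1-\omega^2)/n_k$, and
\[
c_{i+1}=c_i+\nu_i\frac{\ip{\gamma_i}{\bar h_i}}{\|\bar h_i\|^2},\qquad\nu_{i+1}^2=\nu_i^2\,\frac{\|P_iD_i\gamma_i\|^2}{m}.
\]
The matrix $P_iD_i$ is an orthogonal projection of rank $\tr D_i-1$. Let $\Pi=\prod_{k<i<l}(\tr D_i-1)/m\le1$, which does not depend on $\xi$. For $1\le x\le m$, \eqref{eq:lm} and the Gaussian tail bound give, with probability $1-O(e^{-x})$,
\begin{equation}\label{eq:cnu}
n_k\nu_l^2=\Pi+O\big(\omega^2+\sqrt{x/m}\big),\qquad\sqrt{n_k}\,|c_l|=O\big(\omega+\sqrt{x/m}\big).
\end{equation}
Taking $x=\log^2v$ and letting $\xi$ range over the standard basis proves part 3.

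Now let $l\le L$, $\Lambda=\Lambda_l^\rho$ and $Q=Q_{l,k}^\rho$. Then
\[
\xi^\top Q\xi=c_l^2\,\bar z_l^\top\Lambda\bar z_l+2c_l\nu_l\,\gamma_l^\top\Lambda\bar z_l+\nu_l^2\,\gamma_l^\top\Lambda\gamma_l .
\]
We have $\bar z_l^\top\Lambda\bar z_l\le\|\bar z_l\|_1=O(m)$ and $\|\Lambda\bar z_l\|\le\sqrt m$. Thus, with probability $1-O(e^{-x})$, the first two terms are $O(m\omega^2+x)/n_k$. For the third, we use~\eqref{eq:lm} and~\eqref{eq:cnu}, with $\tr\Lambda\lesssim m$, $\|\Lambda\|\le1/\rho$ and $\|\Lambda\|_F^2\le\tr\Lambda/\rho$. Overall, with probability $1-O(e^{-x})$,
\begin{equation}\label{eq:dir}
\big|n_k\,\xi^\top Q\xi-\Pi\tr\Lambda\big|\lesssim m\omega^2+\sqrt{xm/\rho}+x/\rho .
\end{equation}

\textbf{Sparse directions:}
Take $x=q\log^2v$ and a union bound over the nets of all supports of size $2q$, which have at most $(9v)^{2q}$ points in total. Each point has $\omega^2\le2q\|\bar h_k\|_\infty^2/\|\bar h_k\|^2\lesssim q/m$. Since $q\le\rho m$, the right side of~\eqref{eq:dir} is $\lesssim\sqrt{qm/\rho}\le m$. Hence, every principal submatrix of $n_kQ$ of order $2q$ is within spectral distance $\lesssim\sqrt{qm/\rho}$ of $\Pi\tr\Lambda$ times the identity. Zeroing the diagonal of a matrix at most doubles its norm. Therefore, $\max_iQ_{ii}\lesssim m/n_k$ and $\off_q(Q)\lesssim\sqrt{qm/\rho}/n_k\le m/n_k$. This proves part 1.

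\textbf{Directions supported on $I_k$:}
The set $I_k$ is determined by $\mathcal F$ and has size $O(\tau m)$. Take $x=\tau m\log v$ and a union bound over its net. Since $\omega\le1$ and $n_k=m$, \eqref{eq:dir} gives $\|Q[I_k]\|\lesssim1+\sqrt{\tau/\rho}+\tau/\rho$. This proves part 2.
\end{proof}

\begin{lemma}\label{lem:grad}
W.h.p., $\|D_1g\|$ and $\|P_1g\|$ are $\Theta(1)$, $\|g\|_\infty=O(\sqrt{\log v/m})$, and~\eqref{eq:A} holds. If $\Delta$ is a function of $\bar z_1$ and external randomness, then w.h.p.\ $|\ip{g}{\Delta}|\lesssim\|\Delta\|/\sqrt m$.
\end{lemma}
\begin{proof}
Let $\kappa_{L+1}=1$, and let $\kappa_l=\|D_lg_l\|$ for hidden layers $l$. We have $g_L=W_{L+1}^\top$, $g_l=W_{l+1}^\top D_{l+1}g_{l+1}$ for $l<L$, and $\ip{g_l}{\bar h_l}=f(\bar x)$. By~\eqref{eq:cond},
\[
g_l=\frac{f(\bar x)}{\|\bar h_l\|^2}\bar h_l+\frac{\kappa_{l+1}}{\sqrt m}P_l\gamma_l,
\]
where $\gamma_l$ is a standard Gaussian vector, independent of $\mathcal F$ and of the external randomness. The first term has norm $\lesssim m^{-1/2}$, and $D_lP_l$ is a projection of rank $\Theta(m)$. By backward induction, w.h.p.\ all $\kappa_l$ are $\Theta(1)$. The case $l=1$ then gives the claims on $\|P_1g\|$ and $\ip{g}{\Delta}$.

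It also shows that the $j$-th entry of $g$ is $\kappa_2\gamma_{1,j}/\sqrt m$, up to an error $\lesssim1/m$. This bounds $\|g\|_\infty$. The $10s$ candidates for $A$ are determined by $\bar z_1$ and have $|\bar z_{1,j}|=O(m^{-1/4})$, by Lemma~\ref{lem:basic}. Since $\Pr[N(0,1)\ge1]>0.15$, w.h.p.\ at least $s$ of them have $\gamma_{1,j}\ge1$ and at least $s$ have $\gamma_{1,j}\le-1$. This proves~\eqref{eq:A}.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\Delta$ be a function of $\bar z_1$, $g$ and external randomness, with $\|\Delta\|=O(m^{1/3})$ w.h.p. Then w.h.p.
\[
F(\bar h_1+\Delta)=f(\bar x)+(1+o(1))\ip{g}{\Delta}+o(1).
\]
\end{lemma}
Since $f(\bar x)=\ip{g}{\bar h_1}$, both $\varsigma$ and $A$ are functions of $\bar z_1$ and $g$. Thus, $\Delta$ may depend on them.
\begin{proof}
Write $h=\bar h_1$ and $\hat g=P_1g/\|P_1g\|$. Decompose $\Delta=\alpha h+(1+\alpha)(\beta\hat g+\Delta')$ with $\Delta'\perp h,g$. Then $\alpha=O(m^{-1/6})$, and $|\beta|$ and $\|\Delta'\|$ are $O(m^{1/3})$. As $F$ is positively homogeneous,
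\[
F(h+\Delta)=(1+\alpha)F(h+\Delta'+\beta\hat g),\qquad\ip{g}{\Delta}=\alpha f(\bar x)+(1+\alpha)\beta\|P_1g\| .
\]
Since $\alpha f(\bar x)=o(1)$ and $\|P_1g\|=\Theta(1)$, the lemma follows from the next two claims.

\textbf{Along the gradient:} $F(h+\Delta'+\beta\hat g)-F(h+\Delta')=\beta(\|P_1g\|+o(1))$.
At both points, every later layer is within distance $O(m^{1/3})$ of $\bar z_l$. By Lemma~\ref{lem:basic}, the difference is $\beta\ip{g'}{\hat g}$, where $g'^\top=W_{L+1}D'_LW_L\cdots D'_2W_2$. Telescoping gives
\[
g'^\top-g^\top=\sum_{l=2}^Lg_l^\top(D'_l-D_l)W_lD'_{l-1}\cdots D'_2W_2 .
\]
By Lemmas~\ref{lem:basic} and~\ref{lem:gram}, each term has norm $O(\|g_l\|_\infty m^{4/9})\lesssim m^{-1/18}$.

\textbf{Orthogonal to the gradient:} $F(h+\Delta')-F(h)=o(1)$.
Given $\bar z_1$, replacing $W_2$ by $W_2R$ for an orthogonal $R$ with $Rh=h$ preserves the law of the later layers. It maps $F$ to $F\circ R$ and $g$ to $R^\top g$. Hence, given $\bar z_1$, $g$ and the external randomness, the law of $F$ is invariant under the orthogonal maps that fix both $h$ and $g$. So $F(h+\Delta')-F(h)$ has the law of $F(h+\|\Delta'\|U)-F(h)$, where $U$ is a fresh uniform unit vector orthogonal to $h$ and $g$.

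We obtain $U$ by projecting and normalizing a uniform unit vector $U_0\in\R^m$ that is independent of everything else. W.h.p., $\|U-U_0\|\lesssim m^{-1/2}$. Since $F$ is $O(1)$-Lipschitz, replacing $U$ by $U_0$ changes the value by $\lesssim m^{-1/6}$. Now condition on $U_0$ and the hidden layers. For a fixed $a>0$, $F(h+aU_0)-F(h)$ is a linear function of $W_{L+1}$, and so is a centered Gaussian with standard deviation $O(a/\sqrt m)$. A union bound over the multiples $a$ of $1/m$ up to $m$, with the Lipschitz bound, shows that w.h.p.\ its magnitude is $\lesssim m^{-1/6}$ for all $a=O(m^{1/3})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plant}]
Let $\alpha=\ip{\bar x}{r}/\|\bar x\|^2=O(m^{-1/6})$. At $\bar x+r$, the first layer of $f$ has $z_1=(1+\alpha)\bar z_1+W_1P_0r$. The same holds for $f^Y$, with $w$ in place of $w^0$ on $A$. Let $\Delta^0$ and $\Delta$ be the resulting changes of $h_1$ in $f$ and in $f^Y$. W.h.p., both have norm $O(m^{1/3})$.

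The vector $\Delta^0$ depends only on $\bar z_1$ and external randomness, so $\ip{g}{\Delta^0}=o(1)$ by Lemma~\ref{lem:grad}. The difference $\Delta-\Delta^0$ is supported on $A$, where by~\eqref{eq:A} its entries are $\sigma(w_j)-\sigma(w_j^0)+O(m^{-1/4})$. These errors contribute $O(s\,m^{-1/4}\|g\|_\infty)=O(\sqrt{\log v})$ to $\ip{g}{\Delta}$. Finally, $f^Y(\bar x+r)=F(\bar h_1+\Delta)$ and $f(\bar x)=O(\sqrt{\log v})$, so Lemma~\ref{lem:transfer} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:true}]
\textbf{Robustness:}
Condition on the hidden layers. W.h.p., their norms are $O(1)$ and every column of $W_1$ has norm $O(\sqrt{m/v})$. Then $X_r=f(\bar x+r)-f(\bar x)$ is a centered Gaussian process with $\E(X_r-X_{r'})^2=O(\|W_1(r-r')\|^2/m)$. By the Sudakov--Fernique inequality~\citep{vershynin}, for a standard Gaussian $\gamma\in\R^m$,
\[
\E\sup_{\|r\|_1\le t}X_r=O(t/\sqrt m)\,\E\|W_1^\top\gamma\|_\infty=O(T\sqrt{\log v})=o(1).
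\]
The supremum is nonnegative, and the same bound holds for $-X_r$. Thus, $\sup_r|X_r|\to0$ in probability, while $f(\bar x)$ is Gaussian with variance $\Theta(1)$.

\textbf{Non-robustness:}
Let $t=\lceil\sqrt v\log v\rceil$ and $p=D_1g/\|D_1g\|$. We may write $G_1=G'+p(\eta-G'^\top p)^\top$, where $G'\in\R^{m\times v}$ and $\eta\in\R^v$ are independent, external and standard Gaussian. Fix $\zeta\in\{\pm1\}$. Let $r_i=\epsilon_i/2$ if $i\le t$ and $\zeta\epsilon_i\eta_i>0$, and $r_i=0$ otherwise. At $\bar x+r\in\Bz$, we have $z_1=z'+bp$, where
\[
z'=\Big(1+\frac{\ip{\bar x}{r}}{\|\bar x\|^2}\Big)\bar z_1+\frac{G'P_0r}{\sqrt v},\qquad b=\frac{\ip{\eta-G'^\top p}{P_0r}}{\sqrt v}.
\]
W.h.p., $\zeta\ip{\eta}{r}=\Theta(t)$, while $|\ip{\eta}{r-P_0r}|$ and $|p^\top G'P_0r|$ are $\lesssim\sqrt t$. Thus, $\zeta b=\Theta(\log v)$. Also, $\|z'-\bar z_1\|\lesssim m^{1/4}$, so Lemma~\ref{lem:grad} gives $\ip{g}{\sigma(z')-\bar h_1}=o(1)$. By part 3 of Lemma~\ref{lem:basic} and the bound on $\|g\|_\infty$,
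\[
\ip{g}{\sigma(z'+bp)-\sigma(z')}=b\,(\|D_1g\|+o(1)).
\]
By Lemma~\ref{lem:transfer}, w.h.p.\ $\zeta f(\bar x+r)=\Theta(\log v)$. This holds for both values of $\zeta$, so $f$ takes both signs in $\Bz$.
\end{proof}

\end{document}
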